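\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathbb L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sR}{\mathsf R}
\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}

\begin{document}

\title{Exact Input-Output Conditions for Moment Stability\\ under I.I.D. Structured Stochastic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a strictly causal linear time invariant system in feedback with zero-mean, temporally independent gains, Bamieh and Filo characterized mean-square stability by the spectral radius of a loop gain operator. For independent and identically distributed gains, we give a necessary and sufficient condition for stability of the $p$th moment, for every real $p>0$. The impulse response is assumed to lie in $\ell^{\min(p,2)}$, and the gains to have a finite moment of order $\max(p,1)$. No state space realization is needed, and the entries of the gain matrix may depend on each other in any way. The condition is a small gain test on the response that remains after the loop has been closed for finitely many steps. For even $p$, it is equivalent to one explicit linear operator having no spectrum in $[1,\infty)$. Both statements recover the mean-square criterion at $p=2$. For real $p\ge2$, we also give upper and lower bounds that converge to the exact gain margin, and prove that the margins of finite impulse response truncations converge to it.
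\end{abstract}

\section{Introduction}

Random fluctuations in the coefficients of a linear system act as multiplicative noise, and their effect is usually measured by variances. Signals produced by such noise are generally not Gaussian, so variances describe them only in part. A loop can have bounded variances while its fourth moments diverge, or diverging variances while its lower moments remain bounded~\cite{smith}. This paper determines, for each $p>0$, when the $p$th moments in such a loop are bounded.

We state the problem first, so that earlier results can be compared with ours. A strictly causal Linear Time Invariant (LTI) system $\cM$ with impulse response $M_t\in\R^{m\times n}$ is connected to random gains $\Gamma_t\in\R^{n\times m}$ by
\begin{equation}\label{loop}
y_t=\sum_{s=0}^{t-1}M_{t-s}u_s,\qquad v_t=y_t+d_t,\qquad r_t=\Gamma_tv_t,\qquad u_t=r_t+w_t .
\end{equation}
The signals $d$ and $w$ are additive disturbances. The gains are independent and identically distributed (i.i.d.) copies of a zero-mean matrix $\Gamma$. Structured uncertainty is the case of diagonal $\Gamma$, with entries that may be correlated or repeated. If $\cM$ has a realization $(A,B,C)$, the loop is a recursion with the random state matrix $A+B\Gamma_tC$. We do not assume that a realization exists.

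The case $p=2$ is well understood. For uncorrelated diagonal gains, Mean-Square Stability (MSS) is decided by a matrix of $H^2$ norms~\cite{lu,elia}. Bamieh and Filo~\cite{bf} allowed correlated diagonal gains and any $\cM$ of finite $H^2$ norm. Their main theorem says that MSS is equivalent to $\rho(\cL)<1$, where $\rho$ is the spectral radius and
\begin{equation}\label{L}
\cL(X):=\E\Big[\Gamma\Big(\sum_{t\ge1}M_tXM_t^*\Big)\Gamma^*\Big].
\end{equation}
Later work treats continuous time~\cite{fb}, stabilization~\cite{chen}, dynamic uncertainties such as random delays~\cite{li}, delayed diffusion~\cite{appleby} and Hilbert state spaces~\cite{briat}. These are criteria for second moments.

Other moments have been studied along two lines. For finite-dimensional state equations, stability of the $p$th moment is governed by the $p$-radius of the random state matrix, which for even $p$ is computed from an expected Kronecker power~\cite{protasov,ogura}. For infinite memory, the scalar loop with constant $d$ is known in econometrics as the LARCH model. Sufficient conditions for its higher moments to be finite appear in~\cite{grs,glrs}. Doukhan, Grublyt\.e and Surgailis~\cite[Thm.~4]{dgs} give a sufficient condition for every $p>0$, which in the linear case is the scalar instance, with horizon $T=0$, of the test below. Maillard and Wintenberger~\cite{mw} treat infinite-order recursions with nonnegative random coefficients, and obtain an exact condition for second moments. We know of no published necessary and sufficient condition for \eqref{loop} with $p\neq2$ and a general impulse response.

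Two features of the mean-square argument are lost when $p\ne2$. The instantaneous moments of the loop signals no longer satisfy a closed system of equations, and the operator $\cL$ no longer determines the answer (Section~\ref{siso}). State space arguments based on exponential decay are also unavailable, since $M_t$ may decay slowly.

Our results are as follows. They assume that $\sum_t|M_t|^{\min(p,2)}<\infty$ and $\E|\Gamma|^{\max(p,1)}<\infty$. For $p\ge2$, the first of these is the finite $H^2$ norm assumed in~\cite{bf}.
\begin{enumerate}
\item Apply an impulse, keep the loop closed for $T$ steps, and then open it. A scaled norm $\rho_{p,T}$ of the remaining response serves as a loop gain. For every $p>0$, the loop has finite gain from $p$th moments of the disturbances to $p$th moments of its signals if and only if $\rho_{p,T}<1$ for some $T$ (Theorem~\ref{main}). One has $\rho_{2,0}=\rho(\cL)$.
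\item For even $p$, no search over $T$ is needed. Stability holds if and only if an explicit linear operator $\cL_p$ has no spectrum in $[1,\infty)$ (Theorem~\ref{even}). This operator describes one pass around the loop.
\item For real $p\ge2$, the first $T$ steps of the response also certify instability. This yields upper and lower bounds that converge to the gain margin. It also shows that the margins of Finite Impulse Response (FIR) truncations converge (Theorem~\ref{margin}).
\end{enumerate}
None of these requires a sign condition, a density for the gains, or irreducibility.

Several ideas are adapted from other subjects. Cutting a path expansion at a fixed time to obtain a finite-size moment criterion is a method of Derrida, Giacomin, Lacoin and Toninelli~\cite{dglt}, who used it for fractional moments of positive partition functions. Lemma~\ref{local} is in the spirit of the comparison between total and pointwise partition functions by Junk and Lacoin~\cite{jl}. The operator $\cL_p$ is a perturbation composed with a free resolvent, as in the Birman--Schwinger principle. Ellipsoidal approximation of norms and compactness up to similarity come from work on the joint spectral radius~\cite{bnt,bochi}.

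Section~\ref{prelim} defines moment stability and collects properties of the closed-loop impulse response. Section~\ref{cond} proves the two stability conditions, and Section~\ref{special} writes them out in special cases. Section~\ref{comp} treats margins, and Section~\ref{conc} lists what remains open. Two summability lemmas are proved in the appendix.

\section{Preliminaries and Basic Results}\label{prelim}

\subsection*{Notation Summary}

The Euclidean norm of a vector and the Frobenius norm of a matrix are written $|\cdot|$, and $^*$ is the transpose. For random $X$, put $\|X\|_p:=(\E|X|^p)^{1/p}$. Throughout,
\[
q:=\min(p,2),\qquad
c_p:=\begin{cases}1,&0<p\le1,\\ 2,&1<p<2,\\ p-1,&p\ge2.\end{cases}
\]
For a random sequence $X$, let
\[
[X]_N:=\Big\|\Big(\sum_{t\le N}|X_t|^q\Big)^{1/q}\Big\|_p .
\]
Then $[X]_N^q\le\sum_{t\le N}\|X_t\|_p^q$, with equality when $p\le2$. The $\sigma$-field generated by $\Gamma_1,\dots,\Gamma_T$ is $\cF_T$. The letter $C$ denotes a finite constant that may change from line to line.

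\subsection{Input-Output Formulation of Moment Stability}

The following are in force whenever the order $p$ is discussed.

\noindent\textit{Assumptions on $\cM$, $\Gamma$, $d$ and $w$}
\begin{enumerate}
\item $M_t=0$ for $t\le0$, and $\sum_t|M_t|^q<\infty$.
\item The $\Gamma_t$ are i.i.d., $\E|\Gamma|^{\max(p,1)}<\infty$, and $\E\Gamma=0$.
\item The $d_t$ and $w_t$ have zero mean, and the variables $d_t,w_t,\Gamma_t$, $t\ge0$, form an independent family.
\end{enumerate}

\begin{definition}
The loop \eqref{loop} is \emph{$L^p$-stable} if there is a constant $c$ such that, for all such $d$ and $w$ and each $f\in\{u,y,v,r\}$,
\[
\sup_t\|f_t\|_p\le c\Big(\sup_t\|d_t\|_p+\sup_t\|w_t\|_p\Big).
\]
\end{definition}

MSS is the case $p=2$. For other $p$, additivity of variances is replaced by a known inequality.

\begin{lemma}\label{mart}
Let $\xi_1,\dots,\xi_k$ be martingale differences in a Euclidean space. Then
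\[
\Big\|\sum_j\xi_j\Big\|_p^q\le c_p\sum_j\|\xi_j\|_p^q .
\]
For sequence-valued martingale differences, the same holds with $[\cdot]_N$ in place of $\|\cdot\|_p$.
\end{lemma}
\begin{IEEEproof}
For scalars, this is subadditivity of $|\cdot|^p$ when $p\le1$, the inequality of von Bahr and Esseen~\cite{vbe} when $1<p<2$, and the inequality of Rio~\cite{rio} when $p\ge2$. For vectors, apply the scalar case to $\langle g,\xi_j\rangle$, where $g$ is an independent standard Gaussian vector, and use that $\E|\langle g,a\rangle|^p$ is a fixed multiple of $|a|^p$. The last statement follows by summing over $t$ when $p\le2$, and is itself a Euclidean case when $p\ge2$.
\end{IEEEproof}

\subsection{The Closed-Loop Impulse Response}

Repeated substitution in \eqref{loop} gives
\begin{equation}\label{y}
y_t=\sum_{s=0}^{t-1}H_{t,s}(w_s+\Gamma_sd_s),
\end{equation}
where $H_{t,s}=0$ for $t\le s$, and otherwise
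\begin{equation}\label{paths}
H_{t,s}:=M_{t-s}+\sum_{k\ge1}\ \sum_{s<t_1<\dots<t_k<t}M_{t-t_k}\Gamma_{t_k}M_{t_k-t_{k-1}}\cdots\Gamma_{t_1}M_{t_1-s}.
\end{equation}
The matrix $H_{t,s}$ depends only on $\Gamma_{s+1},\dots,\Gamma_{t-1}$, and is affine in each of them. Write $H_t:=H_{t,0}$. For every $s$, the sequence $(H_{s+t,s})_t$ has the law of $(H_t)_t$.

Let $M^{(T)}_t$ be $H_t$ with all gains after time $T$ set to zero. Then $M_t^{(0)}=M_t$ and $M^{(T)}_t=\E[H_t\mid\cF_T]$, and $M_t^{(T)}=H_t$ for $t\le T+1$. Sorting the terms of \eqref{paths} by their last gain, or by their first gain after $T$, gives respectively
\begin{align}
M^{(T)}_t&=M_t+\sum_{j=1}^TM_{t-j}\Gamma_jH_j,\label{last}\\
H_t&=M^{(T)}_t+\sum_{s>T}H_{t,s}\Gamma_sM^{(T)}_s .\label{first}
\end{align}
The summands in \eqref{last} are martingale differences in increasing $j$. Those in \eqref{first} are martingale differences in \emph{decreasing} $s$, because $\Gamma_s$ has zero mean and is independent of $\cF_T$ and of all later gains. Lemma~\ref{mart} applied to \eqref{last} gives
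\begin{equation}\label{resid}
\|M^{(T)}_t\|_p^q\le C\Big(|M_t|^q+\sum_{j=1}^T|M_{t-j}|^q\,\|H_j\|_p^q\Big),
\end{equation}
with $C$ independent of $t$ and $T$. In particular, the left side is summable in $t$ for each $T$.

\subsection{Summability}

For $p>2$, the sum over time and the $L^p$ norm do not commute. The next two lemmas, which fail for general random sequences, overcome this for closed-loop responses.

\begin{lemma}\label{swap}
Let $p\ge2$. If $\E\big(\sum_t|H_t|^2\big)^{p/2}<\infty$, then $\sum_t\|H_t\|_p^2<\infty$.
\end{lemma}

\begin{lemma}\label{local}
Let $p\ge2$. If $\sum_t\|H_t\|_2^2<\infty$ and $\sum_t\|H_t\|_p^p<\infty$, then $\sum_t\|H_t\|_p^2<\infty$.
\end{lemma}

\section{Moment Stability Conditions}\label{cond}

We begin with a single-input single-output (SISO) example that shows what an exact condition must take into account. We then treat the general loop, first for real $p$ and then for even $p$.

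\subsection{A SISO Example}\label{siso}

Let $M_t=ba^{t-1}$ for $t\ge1$, with $|a|<1$, and let the gains be independent symmetric signs $\gamma_t$. Then $H_t=b\prod_{s=1}^{t-1}(a+b\gamma_s)$. By Theorem~\ref{main} below, the loop is $L^p$-stable exactly when $\E|a+b\gamma|^p<1$.

Fix $p>2$ and $h$ with $1/(p-1)<h<1$, and put $b^2=h(1-a^2)$. For every $a$, the operator $\cL$ is multiplication by $h$. The loop is $L^p$-stable for $a=0$. As $a\uparrow1$, however,
\[
\E|a+b\gamma|^p=1+\tfrac p2\big((p-1)h-1\big)(1-a^2)+o(1-a^2)>1 .
\]
So two loops with the same gains and the same $\cL$ can differ in $L^p$-stability. An exact condition has to reflect how the impulse response is spread over time.

\subsection{Structured Uncertainty}

\subsubsection*{The Finite-Horizon Loop Gain}

For $T\ge0$, define
\begin{equation}\label{rho}
\rho_{p,T}:=c_p\,\inf_Q\ \max_{|Q\xi|=1}\ \sum_{t>T}\big\|Q\,\Gamma_tM_t^{(T)}\xi\big\|_p^q ,
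\end{equation}
where $Q$ ranges over invertible $n\times n$ matrices and $\xi\in\R^n$. This number is finite by \eqref{resid}, whether or not the loop is stable. Each expectation in it involves only $T+1$ copies of $\Gamma$, and the size of $Q$ is the number of inputs of $\cM$.

\begin{theorem}\label{main}
Let $p>0$. Under Assumptions 1--3, the following are equivalent.
\begin{enumerate}
\item[(a)] The loop \eqref{loop} is $L^p$-stable.
\item[(b)] $\sum_t\|H_t\|_p^q<\infty$.
\item[(c)] $\rho_{p,T}\to0$ as $T\to\infty$.
\item[(d)] $\rho_{p,T}<1$ for some $T\ge0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(b)$\Rightarrow$(c). Take $Q=I$. Since $\Gamma_t$ is independent of $M_t^{(T)}$ for $t>T$, the bound \eqref{resid} gives
\[
\rho_{p,T}\le C\sum_{t>T}\Big(|M_t|^q+\sum_{j\ge1}|M_{t-j}|^q\|H_j\|_p^q\Big).
\]
This is the tail of a convergent series. The implication (c)$\Rightarrow$(d) is trivial.

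(d)$\Rightarrow$(b). Choose $T$, $Q$ and $\alpha<1$ such that the vectors $\eta_s:=\Gamma_sM_s^{(T)}\xi$ satisfy
\[
c_p\sum_{s>T}\|Q\eta_s\|_p^q\le\alpha\qquad\text{whenever }|Q\xi|=1 .
\]
Let $K_N:=\max_{|Q\xi|=1}[H\xi]_N$, which is finite. The sequence $H_{\cdot,s}$ is independent of $\eta_s$ and is a delayed copy of $H$. Conditioning on $\eta_s$ therefore gives $[H_{\cdot,s}\eta_s]_N\le K_N\|Q\eta_s\|_p$. By \eqref{first} and Lemma~\ref{mart},
\[
[H\xi-M^{(T)}\xi]_N^q\le c_p\sum_{s>T}[H_{\cdot,s}\eta_s]_N^q\le\alpha K_N^q .
\]
By \eqref{resid}, $[M^{(T)}\xi]_N$ is bounded uniformly in $N$ and $\xi$. With $\beta:=\min(p,1)$, the functional $[\cdot]_N^\beta$ is subadditive, so
\[
K_N^\beta\le C+\alpha^{\beta/q}K_N^\beta .
\]
Hence $\sup_NK_N<\infty$, that is, $\E(\sum_t|H_t|^q)^{p/q}<\infty$. For $p\le2$ this is (b). For $p>2$ it implies (b) by Lemma~\ref{swap}.

(b)$\Rightarrow$(a). In \eqref{y}, the terms $H_{t,s}w_s$ are martingale differences given the gains. The terms $H_{t,s}\Gamma_sd_s$ are martingale differences in decreasing $s$, given $d$. The factors in each term are independent, so Lemma~\ref{mart} yields
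\[
\|y_t\|_p^q\le C\Big(\sum_k\|H_k\|_p^q\Big)\Big(\sup_s\|w_s\|_p^q+\sup_s\|d_s\|_p^q\Big).
\]
The bounds for $v$, $r$ and $u$ follow from \eqref{loop}, because $\Gamma_t$ is independent of $v_t$.

(a)$\Rightarrow$(b) for $p<2$. Set $d=0$ and fix a unit vector $\xi$. Let $w_s$ take each of the values $\pm\epsilon^{-1/p}\xi$ with probability $\epsilon/2$, and vanish otherwise. Then $\|w_s\|_p=1$. Restricting to the event that exactly one of $w_0,\dots,w_{t-1}$ is nonzero gives
\[
c^p\ge\E|y_t|^p\ge(1-\epsilon)^{t-1}\sum_{k=1}^t\E|H_k\xi|^p .
\]
Let $\epsilon\to0$ and then $t\to\infty$. Letting $\xi$ run through a basis gives (b).

(a)$\Rightarrow$(b) for $p\ge2$. Set $d=0$ and let $w$ be standard Gaussian white noise. Jensen's inequality, conditionally on the gains, gives
\begin{equation}\label{gauss}
\E|y_t|^p\ge\E\Big(\sum_{k=1}^t|H_{t,t-k}|^2\Big)^{p/2}.
\end{equation}
Let $\tilde H$ be the closed-loop response for the plant $M_t^*$ and the gains $\Gamma_t^*$. Transposing \eqref{paths} and reversing time shows that $(H_{t,t-k}^*)_{1\le k\le t}$ has the law of $(\tilde H_k)_{1\le k\le t}$. Thus (a) and \eqref{gauss} imply $\E(\sum_k|\tilde H_k|^2)^{p/2}<\infty$. Lemma~\ref{swap}, applied to the transposed loop, gives $\sum_k\|\tilde H_k\|_p^2<\infty$. Finally, $\|\tilde H_k\|_p=\|H_k\|_p$.
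\end{IEEEproof}

The necessity argument differs on the two sides of $p=2$. For $p\ge2$, failure of (d) forces $\E|y_t|^p\to\infty$ under Gaussian white noise. For $p<2$, the argument uses rare large disturbances, and we make no claim of necessity for Gaussian disturbances alone.

For $p\ge1$, the summability in Assumption~1 costs no generality. The necessity argument bounds $[H]_N$ or $[\tilde H]_N$ uniformly in $N$ without using it. Since $\E H_t=M_t$, Jensen's inequality then gives $\sum_t|M_t|^q<\infty$.

\begin{corollary}\label{open}
For a fixed law of $\Gamma$, the impulse responses for which the loop is $L^p$-stable form an open subset of $\ell^q$.
\end{corollary}
\begin{IEEEproof}
Fix $T$ and $Q$ that verify (d). By \eqref{last}, $M^{(T)}$ is a sum of $T+1$ shifts of $M$, multiplied by random matrices that depend continuously in $L^p$ on $M_1,\dots,M_T$. The maximum in \eqref{rho} is therefore continuous in $M\in\ell^q$.
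\end{IEEEproof}

\subsection{The Loop Gain Operator of Even Order}

Let $p$ be an even positive integer. Let $\ell^2$ be the space of square summable $\R^m$-valued sequences $x=(x(0),x(1),\dots)$, with norm $\|x\|$. Define
\[
Sx:=(x(1),x(2),\dots),\qquad B\xi:=(M_1\xi,M_2\xi,\dots).
\]
If $x$ is the signal that is due to arrive at the gain block, then one step later that signal is $Sx+B\Gamma x(0)$.

A \emph{form} is the restriction to the diagonal of a bounded symmetric $p$-linear functional on $\ell^2$. Let $\cQ_p$ be the Banach space of forms, normed by the supremum over the unit ball. By polarization, this norm is equivalent to that of the multilinear functional, and a pointwise limit of a bounded sequence of forms is a form. Let $\cP_p$ be the Banach space of forms $\psi$ satisfying
\[
|\psi(x)|\le K\,|x(0)|^2\|x\|^{p-2}\qquad\text{for all }x,
\]
normed by the least such $K$. Define
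\[
(\sR\psi)(x):=\sum_{t\ge0}\psi(S^tx),\qquad
(\sD\phi)(x):=\E\,\phi\big(Sx+B\Gamma x(0)\big)-\phi(Sx).
\]
The map $\sR:\cP_p\to\cQ_p$ has norm at most one. The map $\sD:\cQ_p\to\cP_p$ is bounded, since in the multilinear expansion the term of degree one in $\Gamma$ has zero mean, and each remaining term contains $x(0)$ at least twice.

The \emph{loop gain operator of order $p$} is the bounded operator $\cL_p:=\sD\sR$ on $\cP_p$. Explicitly,
\begin{equation}\label{Lp}
(\cL_p\psi)(x)=\sum_{t\ge0}\Big(\E\,\psi\big(S^{t+1}x+S^tB\Gamma x(0)\big)-\psi(S^{t+1}x)\Big).
\end{equation}
If $\psi$ is a running cost, then $\cL_p\psi$ is the total extra cost caused by sending the sample $x(0)$ around the loop once. The operator depends only on $M$ and on the moments of $\Gamma$ up to order $p$.

\begin{theorem}\label{even}
Let $p$ be an even positive integer. Under Assumptions 1--3, the loop \eqref{loop} is $L^p$-stable if and only if the spectrum of $\cL_p$ does not meet $[1,\infty)$.
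\end{theorem}

The proof does not use an invariant cone for $\cL_p$. It deforms the loop to the open loop by switching gains off at random, which multiplies $\cL_p$ by a scalar.

\begin{IEEEproof}
For $x\in\ell^2$, let
\[
X_0=x,\qquad X_{t+1}=SX_t+B\Gamma_tX_t(0),\qquad v_t:=X_t(0).
\]
Then $v$ is the signal in \eqref{loop} for $d=x$ and $w=0$. If $\E_t$ denotes expectation given $\Gamma_0,\dots,\Gamma_{t-1}$, then
\begin{equation}\label{state}
v_t=x(t)+\sum_{s<t}H_{t,s}\Gamma_sx(s),\qquad X_t=\E_t[S^tv],
\end{equation}
where the second identity holds entry by entry. Put $\kappa:=\sup_{\|x\|=1}\E\|v\|^p$.

The loop is $L^p$-stable if and only if $\kappa<\infty$. Indeed, \eqref{state} and Lemma~\ref{mart} give $[v-x]_N^2\le C\|x\|^2\sum_t\|H_t\|_p^2$, so stability implies $\kappa<\infty$. Conversely, for $x=B\xi$ the sequence $(v_t)$ has the law of $(H_{t+1}\xi)$, and Lemma~\ref{swap} applies.

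For $\theta\in[0,1]$, let the \emph{$\theta$-loop} have gains $\chi_t\Gamma_t$, where the $\chi_t$ are independent Bernoulli variables of mean $\theta$, independent of the $\Gamma_t$. Its operators are $\theta\sD$ and $\theta\cL_p$. Write $\kappa_\theta$ for its constant $\kappa$, and let $\Theta$ be the set of $\theta$ for which it is $L^p$-stable.

Fix $\theta\in\Theta$, and let $X_t$, $v_t$ and $\E_t$ refer to the $\theta$-loop. Define
\[
(\sG_\theta\psi)(x):=\sum_{t\ge0}\E\psi(X_t).
\]
By \eqref{state} and Jensen's inequality, $\|X_t\|^{p-2}\le\E_t\|v\|^{p-2}$. Since $v_t$ is determined by the gains before time $t$,
\[
\sum_t\E\big[|v_t|^2\|X_t\|^{p-2}\big]\le\E\|v\|^p\le\kappa_\theta\|x\|^p .
\]
So $\sG_\theta:\cP_p\to\cQ_p$ is bounded. We claim that
\begin{equation}\label{resolv}
\sR=\sG_\theta(I-\theta\cL_p),\qquad \sG_\theta=\sR(I+\theta\sD\sG_\theta).
\end{equation}

For the first identity, let $\phi=\sR\psi$. Then $\phi(x)-\E\phi(X_1)=\big((I-\theta\cL_p)\psi\big)(x)$. Evaluate this at $X_t$, take expectations and sum over $t$. The left side telescopes to $\phi(x)$, because $\E\|X_t\|^p\le\E\|S^tv\|^p\to0$.

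For the second identity, let $\phi=\sG_\theta\psi$. The Markov property gives $\phi(x)=\psi(x)+\E\phi(X_1)$, that is,
\[
\phi(x)-\phi(Sx)=(\psi+\theta\sD\phi)(x).
\]
Evaluate this at $S^tx$ and sum over $t$, using $\|S^tx\|\to0$.

Applying $\theta\sD$ to both identities in \eqref{resolv} shows that $I+\theta\sD\sG_\theta$ is a two-sided inverse of $I-\theta\cL_p$. Hence
\begin{equation}\label{G}
\theta\in\Theta\quad\Longrightarrow\quad I-\theta\cL_p\ \text{is invertible and}\ \ \sG_\theta=\sR(I-\theta\cL_p)^{-1}.
\end{equation}

``\textit{only if}'') For fixed values of the $\chi_t$, the impulse response of the $\theta$-loop is the conditional expectation of $H_t$ given the gains that are kept. Its $L^p$ norm is therefore at most $\|H_t\|_p$. By Theorem~\ref{main}(b), $1\in\Theta$ implies $\Theta=[0,1]$. Now \eqref{G} shows that $1/\theta$ is outside the spectrum for every $\theta\in(0,1]$.

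``\textit{if}'') By hypothesis and continuity of inversion,
\[
K:=\max_{0\le\theta\le1}\|(I-\theta\cL_p)^{-1}\|<\infty .
\]
The set $\Theta$ contains $0$. It is open in $[0,1]$ by Theorem~\ref{main}(d). Indeed, for fixed $T$ and $Q$, each term in \eqref{rho} is continuous in $(\theta,\xi)$, and \eqref{resid} gives a summable bound that is uniform in $\theta$.

To see that $\Theta$ is closed, let $\theta\in\Theta$, $\|x\|=1$, $\nu:=p/2$ and $e_t:=\sum_{s\ge t}|v_s|^2$. Convexity gives $e_t^\nu-e_{t+1}^\nu\le\nu|v_t|^2e_t^{\nu-1}$. The Markov property and H\"older's inequality give $\E_te_t^{\nu-1}\le\kappa_\theta^{1-1/\nu}\|X_t\|^{p-2}$. Since $p$ is even, $\psi_0(x):=|x(0)|^2\|x\|^{p-2}$ is a form, and it has norm one in $\cP_p$. Therefore, by \eqref{G},
\[
\E e_0^\nu\le\nu\,\kappa_\theta^{1-1/\nu}\,(\sG_\theta\psi_0)(x)\le\nu K\kappa_\theta^{1-1/\nu}.
\]
As $\kappa_\theta$ is finite, this gives $\kappa_\theta\le(\nu K)^\nu$ on all of $\Theta$. For each $N$ and $x$, the quantity $\E(\sum_{t\le N}|v_t|^2)^\nu$ is a polynomial in $\theta$. The same bound therefore holds on the closure of $\Theta$, so $\Theta$ is closed. It follows that $\Theta=[0,1]$.
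\end{IEEEproof}

The proof also gives a performance formula. For an $L^p$-stable loop, \eqref{G} with $\theta=1$ and $\psi(x)=|x(0)|^p$ reads
\[
\sum_t\E|H_t\xi|^p=\big(\sR(I-\cL_p)^{-1}\psi\big)(B\xi).
\]

\section{Special Structures and Representations}\label{special}

\subsection{Second Moments}\label{second}

For $p=2$ and $T=0$, the sum in \eqref{rho} is $\xi^*\cL^*(Q^*Q)\xi$, where $\cL^*$ is the adjoint of \eqref{L}. Hence
\[
\rho_{2,0}=\inf\{\alpha:\ \cL^*(X)\le\alpha X\ \text{for some }X>0\}=\rho(\cL).
\]
In the last equality, one direction follows by iterating the matrix inequality. For the other, take $X=\sum_k\alpha^{-k}(\cL^*)^k(I)$ with $\alpha>\rho(\cL)$. Thus $\rho(\cL)<1$ implies MSS.

Conversely, distinct terms of \eqref{paths} are uncorrelated, so
\[
\sum_t\E[\Gamma_tH_tH_t^*\Gamma_t^*]=\sum_{k\ge1}\cL^k(I).
\]
Condition (b) makes this finite, which forces $\rho(\cL)<1$. At $p=2$ the horizon $T=0$ is therefore exact, and the criterion of~\cite{bf} is recovered. These second moments depend on the gains only through their covariance, so independent gains with a common covariance behave as i.i.d.\ gains do.

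Theorem~\ref{even} reduces to the same statement. The space $\cP_2$ consists of the forms $x(0)^*Xx(0)$ with $X$ symmetric, and
\[
\cL_2(X)=\E\Big[\Gamma^*\Big(\sum_tM_t^*XM_t\Big)\Gamma\Big].
\]
The operators $\cL_2$ and $\cL^*$ are compositions of the same two monotone maps in opposite orders. They have the same spectral radius, and by Perron--Frobenius theory it is an eigenvalue.

\subsection{Fourth Moments of a SISO Loop}

Let $m=n=1$, put $\mu_k:=\E\Gamma^k$, and suppose for brevity that $\mu_3=0$. The elements of $\cP_4$ are the forms $x(0)^2\langle x,Kx\rangle$, with $K$ bounded and self-adjoint on $\ell^2$. With $g_t:=(M_t,M_{t+1},\dots)$, expanding \eqref{Lp} gives
\begin{align*}
\langle x,\cL_4(K)x\rangle={}&\mu_2\sum_{t\ge1}\Big(M_t^2\langle S^tx,KS^tx\rangle+4M_t\,x(t)\langle S^tx,Kg_t\rangle+x(t)^2\langle g_t,Kg_t\rangle\Big)\\
&+\mu_4\,x(0)^2\sum_{t\ge1}M_t^2\langle g_t,Kg_t\rangle .
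\end{align*}
The fourth-moment condition thus involves the shifted tails $g_t$ of the impulse response, and not only its $H^2$ norm.

\subsection{FIR Systems}\label{fir}

Suppose that $M_t=0$ for $t>N$. The sequences supported on $\{0,\dots,N-1\}$ form an $S$-invariant subspace that contains the range of $B$. The proof of Theorem~\ref{even} applies unchanged with this subspace in place of $\ell^2$. For even $p$, the test is then an eigenvalue problem for a finite matrix, as in the state space theory~\cite{protasov,ogura}.

\section{Stability Margins and Computations}\label{comp}

In this section $p\ge2$ is real. Condition (d) confirms stability at a finite horizon, but its failure at finitely many horizons does not prove instability. We now supply a complementary test. Put $U_t:=\Gamma_tH_t$ and
\[
\sigma_{p,T}:=\inf_Q\ \max_{|Q\xi|=1}\ \sum_{t=1}^T\E|QU_t\xi|^p,\qquad K_p:=2^{p-1}n^{p/2}.
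\]
The number $\sigma_{p,T}$ is nondecreasing in $T$, and depends on $\cM$ only through $M_1,\dots,M_T$.

\subsection{A Certificate of Instability}

\begin{lemma}\label{head}
Let $p\ge2$ and $\lambda>1$. If the loop with gains $\lambda\Gamma_t$ is $L^p$-stable, then so is the loop with gains $\Gamma_t$, and the latter satisfies $\sigma_{p,T}\le K_p/(\lambda-1)$ for all $T$.
\end{lemma}
\begin{IEEEproof}
Let $a$ be a fixed vector and $b$ a zero-mean random vector in $L^p$, and put $\varphi(s):=\E|a+sb|^p$. Clarkson's inequality states that
\[
|a+b|^p+|a|^p\ge2|a+b/2|^p+2|b/2|^p .
\]
Together with $\varphi(1/2)\ge\varphi(0)$, it gives $\varphi(1)-\varphi(0)\ge2^{1-p}\E|b|^p$. Since $\varphi$ is convex,
\begin{equation}\label{onestep}
\E|a+\lambda b|^p\ge\E|a+b|^p+\delta\,\E|b|^p,\qquad\delta:=2^{1-p}(\lambda-1).
\end{equation}
Let $F$ be a function that is affine in each of $\Gamma_1,\dots,\Gamma_{t-1}$. For $J\subset\{1,\dots,t-1\}$, let $F_J$ be the sum of the terms of $F$ that contain every $\Gamma_j$ with $j\in J$. Applying \eqref{onestep} to one gain at a time gives
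\begin{equation}\label{tensor}
\E|F(\lambda\Gamma_1,\dots,\lambda\Gamma_{t-1})|^p\ge\sum_J\delta^{|J|}\,\E|F_J(\Gamma_1,\dots,\Gamma_{t-1})|^p .
\end{equation}
Taking $F=H_t$ and keeping only $J=\emptyset$ proves the first assertion, by Theorem~\ref{main}(b).

Next take $F=\Gamma_tH_t\xi$, conditionally on $\Gamma_t$. For $J=\{j_1<\dots<j_k\}$, the expansion \eqref{paths} gives
\[
F_J=(\Gamma_tH_{t,j_k})(\Gamma_{j_k}H_{j_k,j_{k-1}})\cdots(\Gamma_{j_1}H_{j_1})\,\xi .
\]
The factors are independent, with the laws of $U_{t-j_k},\dots,U_{j_1}$. For nonnegative functions $f$ on $\R^n$, let $(\mathsf Kf)(\xi):=\sum_{t\ge1}\E f(U_t\xi)$, and put $f_0(\xi):=|\xi|^p$. Sum \eqref{tensor} over $t$. The left side has a finite sum by Theorem~\ref{main}(b) and $p\ge2$. The right side sums to $\sum_{k\ge0}\delta^k(\mathsf K^{k+1}f_0)(\xi)$. Hence
\[
\mathcal N(\xi):=\Big(\sum_{k\ge0}\delta^k(\mathsf K^kf_0)(\xi)\Big)^{1/p}
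\]
is finite. It is a norm by Minkowski's inequality, and it satisfies $\delta\,\mathsf K(\mathcal N^p)\le\mathcal N^p$.

By John's theorem~\cite{john}, there is an invertible $Q$ with $|Q\xi|\le\mathcal N(\xi)\le\sqrt n\,|Q\xi|$ for all $\xi$. For this $Q$,
\[
\sum_t\E|QU_t\xi|^p\le\delta^{-1}\mathcal N(\xi)^p\le\delta^{-1}n^{p/2}|Q\xi|^p ,
\]
which is the second assertion.
\end{IEEEproof}

The next lemma shows that $\sigma_{p,T}$ detects every instability that the mean-square test misses. The difficulty is that the nearly optimal scalings $Q$ may degenerate as $T$ grows.

\begin{lemma}\label{complete}
Let $p\ge2$. If $\rho(\cL)<1$ and $\sup_T\sigma_{p,T}<\infty$, then the loop is $L^p$-stable.
\end{lemma}
\begin{IEEEproof}
We may assume that $\Gamma$ is not almost surely zero. Write $\Gamma_t=\sum_{i=1}^l\zeta_i(t)\Xi_i$, where the $\Xi_i$ are constant matrices and the $\zeta_i(t)$ are fixed linear functions of $\Gamma_t$ that are orthonormal in $L^2$. Define
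\[
\hat\Gamma_t:=\begin{bmatrix}\zeta_1(t)I_n&\cdots&\zeta_l(t)I_n\end{bmatrix},\qquad
\Phi_Q(X):=\begin{bmatrix}Q\Xi_1XQ^{-1}\\ \vdots\\ Q\Xi_lXQ^{-1}\end{bmatrix}.
\]
For deterministic $X$ and $Y$,
\begin{equation}\label{iso}
\hat\Gamma_t\Phi_Q(X)=Q\Gamma_tXQ^{-1},\qquad\E|\hat\Gamma_tY|^2=|Y|^2 .
\end{equation}
Consider the loop with plant $\Phi_Q(M_t)$ and gains $\hat\Gamma_t$. By \eqref{iso}, its matrices $U_t$ and $\Gamma_tM_t^{(T)}$ are those of the original loop conjugated by $Q$. It therefore has the same numbers $\rho_{p,T}$ and $\rho(\cL)$. Its gains do not depend on $Q$.

By hypothesis, there are $Q_T$ with $\sum_{t\le T}\E|Q_TU_tQ_T^{-1}|^p\le C$ for all $T$. Since $\E[U_t\mid\Gamma_t]=\Gamma_tM_t$, for $t\le T$ we have
\[
|\Phi_{Q_T}(M_t)|=\|Q_T\Gamma_tM_tQ_T^{-1}\|_2\le\|Q_TU_tQ_T^{-1}\|_p\le C^{1/p}.
\]
Finitely many of the $M_t$ span the space $\mathcal V:=\mathrm{span}\{M_t:t\ge1\}$. So the linear maps $\Phi_{Q_T}$ are uniformly bounded on $\mathcal V$, and along a subsequence they converge there to a linear map $\Phi$. Along that subsequence, $\Phi_{Q_T}(M)\to\Phi(M)$ in $\ell^2$.

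Let $\hat H$ be the response of the limit loop, with plant $\Phi(M_t)$ and gains $\hat\Gamma_t$. Its operator \eqref{L} has spectral radius $\rho(\cL)<1$, by continuity of the spectral radius in finite dimensions. By Section~\ref{second}, $\sum_t\|\hat H_t\|_2^2<\infty$. Jensen's inequality with \eqref{iso}, and passage to the limit over a fixed horizon $N$, give
\[
\sum_{t\le N}\E|\hat H_t|^p\le\sum_{t\le N}\E|\hat\Gamma_t\hat H_t|^p\le C .
\]
By Lemma~\ref{local} and Theorem~\ref{main}, the limit loop is $L^p$-stable. By Corollary~\ref{open}, so is the loop with plant $\Phi_{Q_T}(M_t)$ for some $T$. That loop satisfies condition (d), and hence so does the original one.
\end{IEEEproof}

\subsection{Convergent Bounds on the Margin}

The \emph{gain margin} $\lambda_p(\cM)$ is the supremum of the $\lambda\ge0$ for which the loop with gains $\lambda\Gamma_t$ is $L^p$-stable. Write $\rho_{p,T}(\lambda)$ and $\sigma_{p,T}(\lambda)$ for the quantities of that loop. With the convention $1/0=\infty$, define
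\[
\underline\lambda_T:=\sup\{\lambda\ge0:\rho_{p,T}(\lambda)<1\},\qquad
\overline\lambda_T:=\min\Big\{\rho(\cL)^{-1/2},\ \inf_{\lambda>0}\lambda\Big(1+\frac{K_p}{\sigma_{p,T}(\lambda)}\Big)\Big\}.
\]

\begin{theorem}\label{margin}
Let $p\ge2$, and let Assumptions 1--3 hold.
\begin{enumerate}
\item For $\lambda\ge0$, the loop with gains $\lambda\Gamma_t$ is $L^p$-stable if and only if $\lambda<\lambda_p(\cM)$.
\item For every $T\ge1$, $\underline\lambda_T\le\lambda_p(\cM)\le\overline\lambda_T$. Both bounds converge to $\lambda_p(\cM)$ as $T\to\infty$.
\item If $\cM_N$ is the FIR system with impulse response $M_1,\dots,M_N$, then $\lambda_p(\cM_N)\to\lambda_p(\cM)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) The set of stable $\lambda$ contains $0$, and is an interval by Lemma~\ref{head}. Scaling the gains has the same effect on \eqref{rho} as scaling $M$. By Corollary~\ref{open}, the interval is therefore open in $[0,\infty)$. In particular, $\lambda_p>0$.

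2) The statements about $\underline\lambda_T$ follow from (d) and (c) of Theorem~\ref{main}. For the upper bound, $L^p$-stability implies MSS by (b), so $\lambda_p\le\rho(\cL)^{-1/2}$. If $\lambda'>\lambda>0$ and $\lambda'$ is stable, then Lemma~\ref{head} gives $\sigma_{p,T}(\lambda)\le K_p/(\lambda'/\lambda-1)$. This rearranges to $\lambda'\le\lambda(1+K_p/\sigma_{p,T}(\lambda))$. Hence $\lambda_p\le\overline\lambda_T$.

If $\lambda_p=\rho(\cL)^{-1/2}$, then $\overline\lambda_T=\lambda_p$ for all $T$. Otherwise, the loop with gains $\lambda_p\Gamma_t$ is MSS but not $L^p$-stable. Lemma~\ref{complete} gives $\sigma_{p,T}(\lambda_p)\to\infty$, and so $\overline\lambda_T\to\lambda_p$.

3) Since $\cM_N\to\cM$ in $H^2$, Corollary~\ref{open} gives $\liminf_N\lambda_p(\cM_N)\ge\lambda_p(\cM)$. For $N\ge T$, the systems $\cM_N$ and $\cM$ have the same function $\sigma_{p,T}(\cdot)$. The spectral radius of \eqref{L} for $\cM_N$ converges to $\rho(\cL)$. Part 2 applied to $\cM_N$ thus gives $\limsup_N\lambda_p(\cM_N)\le\overline\lambda_T$. Now let $T\to\infty$.
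\end{IEEEproof}

For even $p$, part 3 and Section~\ref{fir} express the margin of any system of finite $H^2$ norm as a limit of margins determined by finite matrices.

\section{Conclusions and Discussion}\label{conc}

For i.i.d.\ gains, the mean-square criterion of~\cite{bf} is the case $p=2$ of an exact input-output condition that holds for every $p>0$. For $p\ge2$, the extension asks nothing more of the plant than a finite $H^2$ norm. For even $p$, the condition again concerns the spectrum of a single loop gain operator.

Some limitations remain. The operator $\cL_p$ acts on an infinite-dimensional space when $p>2$, and we have no such operator when $p$ is not even. We have not bounded the horizon needed to reach a given accuracy in Theorem~\ref{margin}. The certificate of instability relies on Clarkson's inequality for $p\ge2$, and we have no counterpart for $p<2$. Finally, independence of the gains in time is used throughout.

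\appendix

\subsection{Proof of Lemma~\ref{swap}}

Put $a_t:=\|H_t\|_p^2$, with $a_t=0$ for $t\le0$, and $b:=2(p-1)\|\Gamma\|_p^2$. Apply Lemma~\ref{mart} to \eqref{first} conditionally on $\cF_T$, and then take the $L^{p/2}$ norm. This gives
\begin{equation}\label{a1}
a_t\le2\|M_t^{(T)}\|_p^2+b\,\Big\|\sum_{s>T}a_{t-s}|M_s^{(T)}|^2\Big\|_{p/2}.
\end{equation}
By Jensen's inequality, the hypothesis and dominated convergence,
\[
\Big\|\sum_{s>T}|M_s^{(T)}|^2\Big\|_{p/2}\le\Big\|\sum_{s>T}|H_s|^2\Big\|_{p/2}\longrightarrow0\qquad(T\to\infty).
\]
Fix $T$ such that $b$ times the left side is at most $1/8$. The numbers $\beta_s:=\|M_s^{(T)}\|_p^2$ are summable by \eqref{resid}. Fix $L>T$ with $b\sum_{s>L}\beta_s\le1/8$. Splitting the sum in \eqref{a1} at $L$ gives
\[
a_t\le2\beta_t+\tfrac18\max_{1\le s\le L}a_{t-s}+b\sum_{s>L}\beta_sa_{t-s}.
\]
Summing this directly would lose a factor $L$ in the middle term. We pass instead to the sliding maximum $\bar a_t:=\max_{0\le j<L}a_{t-j}$, which satisfies
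\[
\bar a_t\le2\sum_{j=0}^{L-1}\beta_{t-j}+\tfrac18\big(\bar a_{t-1}+\bar a_{t-1-L}\big)+b\sum_{s>L}\beta_s\bar a_{t-s}.
\]
The finite sums $A_N:=\sum_{t\le N}\bar a_t$ therefore obey $A_N\le2L\sum_s\beta_s+\frac38A_N$. They are thus bounded in $N$, and $a_t\le\bar a_t$ completes the proof.

\subsection{Proof of Lemma~\ref{local}}

We may assume that $\nu:=p/2>1$. By the first hypothesis,
\[
V_T:=\E\Big[\sum_t|H_t|^2\,\Big|\,\cF_T\Big]
\]
is a martingale. Let $W:=\sum_t\E[H_t^*H_t]$ and $P:=\E[\Gamma^*W\Gamma]\ge0$. The terms of \eqref{first} are orthogonal given $\cF_T$. In the trace inner product, this gives
\[
V_T=\sum_s|M_s^{(T)}|^2+\sum_{s>T}\langle M_s^{(T)},PM_s^{(T)}\rangle .
\]
In particular, $V_T\ge\sum_s|M_s^{(T)}|^2\ge\sum_{s\le T+1}|H_s|^2$. By Lemma~\ref{swap}, it suffices to show that $\sup_N\E V_N^\nu<\infty$.

By \eqref{last},
\[
V_T-V_{T-1}=-\langle H_T,PH_T\rangle+\sum_{k\ge1}\big\langle2M_{T+k}^{(T-1)}+M_k\Gamma_TH_T,\ (I+P)M_k\Gamma_TH_T\big\rangle .
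\]
With $b_T:=\sum_{k\ge1}|M_k|\,|M_{T+k}^{(T-1)}|$, it follows that
\begin{equation}\label{incr}
|V_T-V_{T-1}|\le C\big((1+|\Gamma_T|^2)|H_T|^2+|\Gamma_T|\,|H_T|\,b_T\big).
\end{equation}
Both $|H_T|^2$ and $b_T^2$ are at most $CV_{T-1}$. Hence $V_T\le C(1+|\Gamma_T|^2)V_{T-1}$, and
\begin{equation}\label{crude}
\E[V_T^\nu\mid\cF_{T-1}]\le CV_{T-1}^\nu .
\end{equation}
In particular, each $\E V_T^\nu$ is finite.

Let $0<\epsilon<1$. Choose $L$ with $\sum_{k>L}|M_k|^2\le\epsilon^2$, and then $\delta\in(0,\epsilon]$ with $\sqrt\delta\sum_{k\le L}|M_k|\le\epsilon$. Put
\[
Y_T:=\max_{0\le k\le L}|M_{T+k}^{(T-1)}|\ \ge\ |H_T| .
\]
We distinguish two $\cF_{T-1}$-measurable events.

On the event $Y_T^2\ge\delta V_{T-1}$, the right side of \eqref{crude} is at most $C\delta^{-\nu}Y_T^p$.

On the event $Y_T^2<\delta V_{T-1}$, we have $a:=|H_T|^2/V_{T-1}\le\epsilon$. Splitting the sum for $b_T$ at $L$ gives $b_T\le2\epsilon V_{T-1}^{1/2}$. The variable $z:=V_T/V_{T-1}-1\ge-1$ has conditional mean zero, and by \eqref{incr},
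\[
|z|\le C\big(a(1+|\Gamma_T|^2)+\epsilon\sqrt a\,|\Gamma_T|\big).
\]
For $z\ge-1$, one has $(1+z)^\nu\le1+\nu z+C\,\Omega(|z|)$, where $\Omega(s):=s^2(1+s)^{\nu-2}$. The function $\Omega$ is increasing and satisfies $\Omega(2s)\le C\Omega(s)$, so the two terms in the bound for $|z|$ can be treated separately. Put $\nu_0:=\min(\nu,2)>1$. For the first term use $\Omega(s)\le C(s^{\nu_0}+s^\nu)$, and for the second use $\Omega(s)\le C(s^2+s^{\max(\nu,2)})$. Only moments of $\Gamma$ up to order $p$ occur, and we obtain
\[
\E[(1+z)^\nu\mid\cF_{T-1}]\le1+C(a^{\nu_0}+\epsilon^2a)\le1+C_0\,\epsilon^{\nu_0-1}a ,
\]
with $C_0$ independent of $\epsilon$ and $T$.

Combining the two events and summing over $1\le T\le N$ gives
\[
\E V_N^\nu\le V_0^\nu+C_0\,\epsilon^{\nu_0-1}\,\E\sum_{T=1}^NV_{T-1}^{\nu-1}|H_T|^2+C\delta^{-\nu}\sum_{T=1}^N\E Y_T^p .
\]
Since $\sum_{T\le N}|H_T|^2\le V_N$, Doob's maximal inequality bounds the middle expectation by
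\[
\E\max_{T\le N}V_T^\nu\le\Big(\frac{\nu}{\nu-1}\Big)^\nu\E V_N^\nu .
\]
Fix $\epsilon$ so small that the middle term is at most $\frac12\E V_N^\nu$. By Jensen's inequality, $\E Y_T^p\le\sum_{k=0}^L\E|H_{T+k}|^p$. Therefore
\[
\E V_N^\nu\le2V_0^\nu+2C\delta^{-\nu}(L+1)\sum_t\|H_t\|_p^p .
\]
The right side is finite by the second hypothesis and does not depend on $N$, which completes the proof.

\end{document}
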